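\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\hgt}{\operatorname{ht}}

\begin{document}

\title{Transcendence and Algebraic Independence\\ in the Sample Complexity of Identifying a Coin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A predictor that must tell two coins apart observes flips until the posterior probability of one coin reaches a chosen level. The moments of the resulting sample complexity can be approximated to any precision. Two questions follow: can they be written down exactly, and does any one of them follow algebraically from the others? We study these questions for coins with algebraic biases, arbitrary real thresholds, and observations from a hidden Markov source with algebraic parameters. If the two likelihood ratios are multiplicatively dependent, or the sample complexity is bounded, then the probability of each verdict and all moments are algebraic. We prove that in every other case the probability of each verdict is transcendental. If, in addition, the ratio of the two stopping odds is not a product of powers of the likelihood ratios, then the moments are algebraically independent. For every ratio of stopping odds but one, infinitely many of the moments are algebraically independent, and the moment generating function satisfies no algebraic differential equation. The stopping rule is Wald's sequential probability ratio test, so these results also concern its exact error probabilities and expected sample size.
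\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} answer is ordinarily called exact when it can be handed over in finite form, as a fraction or as a root of a polynomial. For example, a gambler who bets on a fair coin until she is three units ahead or behind plays exactly nine rounds on average. Now suppose that a predictor must decide whether a coin has bias $1/2$ or $3/5$. It starts from even odds and stops when it is $95\%$ sure. Every number in this problem is rational, and so is every posterior that the predictor will ever hold. Is its expected number of observations rational too? We show that this number is transcendental, and that no nonzero polynomial with rational coefficients relates it to the variance and the higher moments.

The question comes from Prijatelj, Ireland, and Scheirer~\cite{PIS}, who treat identification as a computation on finitely described hypotheses. They take the whole distribution of the sample complexity as their object, describe it by its moments, and propose to approximate it through the moment generating function. They also stress that a computable number can be matched to any finite precision without its equality to another number ever being verified. It is then natural to ask where the moments themselves lie between the rational and the computable numbers.

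With two hypotheses, the posterior stopping rule is the sequential probability ratio test of Wald~\cite{Wald}. Wald's formulas for its errors and expected sample size neglect the overshoot of the boundary. Girshick~\cite{Girshick} obtained exact formulas when the increments take finitely many integer values, but the two increments for a pair of coins are usually incommensurable. The closest arithmetic results concern Hecke--Mahler series, whose values at an arbitrary irrational slope were proved transcendental in~\cite{LvdP,BL,LOW1,LOW2}. Those scalar series describe a test so narrow that only one observation sequence of each length is still undecided. A wider test leads to products of noncommuting matrices, governed by two boundaries. We know of no earlier irrationality result for such a test. The Appendix discusses related work and the origins of our methods.

\subsection{Contributions}

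Sections~\ref{sec:notation} and~\ref{sec:problem} fix the notation and the problem, and Table~\ref{tab:results} summarizes the answer. The argument proceeds as follows.
\begin{enumerate}
\item In Section~\ref{sec:blocks}, we express the moments as power series in block transition probabilities and settle the algebraic cases.
\item In Section~\ref{sec:shadow}, we construct stopping rules that agree with the given rule for a long time and all share the same power series.
\item In Section~\ref{sec:persist}, we prove that every algebraic relation among the moments holds exactly for these other rules too.
\item In Section~\ref{sec:first}, we measure the effect of the first point at which two rules disagree.
\item In Section~\ref{sec:main}, we compare the last two results to prove transcendence and algebraic independence (Theorems~\ref{th:verdict}--\ref{th:infinite}).
\end{enumerate}

\section{Notation}\label{sec:notation}

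Observations $X_1,X_2,\dots$ are bits, and $H_t=X_1+\dots+X_t$. They trace a path through the lattice points $(t,H_t)$. We call $t(z)=t$ the \emph{time} of a point $z=(t,h)\in\Z^2$. The letters $c$ and $C$ denote positive constants that may change between formulas. They never depend on the sequence index $n$.

Throughout, $K\subset\mathbb{R}$ is a number field. For $x\in K^s$, we write $\|x\|$ for the maximum norm and $\hgt(x)$ for the absolute logarithmic Weil height of $(1:x_1:\dots:x_s)$. We use three classical facts.
\begin{itemize}
\item \emph{Liouville's inequality}~\cite[Ch.~3]{Waldschmidt}. For a polynomial $R$ over $K$ of total degree at most $M$, there is $C_R$ such that every $x\in K^s$ satisfies $R(x)=0$ or $\log|R(x)|\ge-[K:\Q]M\hgt(x)-C_R$.
\item \emph{The Gelfond--Schneider theorem}~\cite[Ch.~1]{Waldschmidt}. A quotient of two nonzero logarithms of algebraic numbers is rational or transcendental.
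\item \emph{The dimension theorem}~\cite[Ch.~11]{AM}. For a Noetherian local ring $\mathcal{R}$ of dimension $\delta$ with maximal ideal $\mathfrak m$, the length of $\mathcal{R}/\mathfrak m^M$ is a polynomial in $M$ of degree $\delta$ for large $M$. Taking the quotient by a non-zero-divisor in $\mathfrak m$ lowers the dimension by one.
\end{itemize}

\section{Problem Setting \& Statement}\label{sec:problem}

The hypothesis set consists of two coins with algebraic biases $0<\theta_0<\theta_1<1$. As in~\cite{PIS}, this set may be misspecified, so we describe the data-generating process separately.

\begin{definition}
An \textbf{algebraic source} is a process with
\[
P(X_1=x_1,\dots,X_t=x_t)=\nu\,T_{x_1}\cdots T_{x_t}\mathbf 1 .
\]
Here $\nu$ is a probability vector on finitely many hidden states, $T_0$ and $T_1$ are nonnegative matrices with stochastic sum, and all entries lie in $K$. We require every row sum of $T_0$ and of $T_1$ to be at least some $\varepsilon>0$.
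\end{definition}

Examples are the two hypothesized coins, any other coin with algebraic bias in $(0,1)$, and any stationary finite-memory process with positive algebraic transition probabilities. We fix one algebraic source.

\begin{definition}
Fix a real level $p\in(1/2,1)$ and a real prior that gives each hypothesis probability less than $p$. The \textbf{sample complexity} $N$ is the first time at which either hypothesis has posterior probability at least $p$. The \textbf{verdict probability} $G_0$ is the probability that this hypothesis is $\theta_1$. The \textbf{moments} are $G_m=E[N^m]$ for $m\ge1$.
\end{definition}

A one multiplies the odds in favor of $\theta_1$ by $\lambda_1=\theta_1/\theta_0$, and a zero multiplies them by $\lambda_0=(1-\theta_1)/(1-\theta_0)$. Put
\[
\alpha=\frac{\log(1/\lambda_0)}{\log(\lambda_1/\lambda_0)}\in(0,1),\qquad
W=\frac{2\log\big(p/(1-p)\big)}{\log(\lambda_1/\lambda_0)},\qquad
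\sigma(t,h)=h-\alpha t .
\]
By time $t$ the log odds have changed by $\sigma(t,H_t)\log(\lambda_1/\lambda_0)$. Hence
\[
N=\min\{t:\sigma(t,H_t)\notin(-A,B)\},
\]
where $A,B>0$ depend on the prior and $A+B=W$. Every pair $A,B>0$ arises from some prior and level. We call $\alpha$ the \emph{slope} and $W$ the \emph{width}. The slope is rational exactly when $\lambda_0$ and $\lambda_1$ are multiplicatively dependent. Otherwise it is transcendental, by the Gelfond--Schneider theorem.

\begin{definition}
The width is \textbf{resonant} if $W\in\Z+\Z\alpha$. Equivalently, $p^2/(1-p)^2=\lambda_0^i\lambda_1^j$ for some integers $i$ and $j$.
\end{definition}

Our problem is to determine the arithmetic nature of $G_0,G_1,G_2,\dots$. The example in the introduction has $\lambda_1=6/5$, $\lambda_0=4/5$, and $p^2/(1-p)^2=19^2$. It falls in the last row of Table~\ref{tab:results}.

\begin{table}[h]
\centering
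\caption{The Arithmetic of the Sample Complexity}\label{tab:results}
\normalsize
\begin{tabular}{l|l|l}
\textbf{Case} & \textbf{Verdict probability} & \textbf{Moments}\\\hline
$\alpha$ rational, or $N$ bounded & in $K$ & in $K$\\
$\alpha$ irrational, $W=1$, $N$ unbounded & transcendental & can all be integers\\
$\alpha$ irrational, $W>1$ & transcendental & infinite transcendence degree\\
$\alpha$ irrational, $W>1$ not resonant & transcendental & algebraically independent
\end{tabular}
\end{table}

The proofs compare the predictor with nearby stopping rules.

\begin{definition}
A \textbf{strip} consists of a slope $\alpha'\in(0,1)$ and an interval with endpoints $-A'<0<B'$, each of which may be included or excluded. It labels the point $(t,h)$ by $-1$, $0$, or $+1$ according as $h-\alpha't$ lies below, in, or above the interval. Points labeled $0$ are \textbf{undetermined}. The predictor's strip $\Sigma$ has slope $\alpha$ and interval $(-A,B)$.

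A \textbf{rule} $\Sigma'$ with parameters $(\alpha',A',B')$ uses the labels of $\Sigma$ before some \emph{switching time}, possibly $0$, and those of a strip with these parameters from that time on. It stops at the first nonzero label on the path. We write $G_0(\Sigma')$ for the probability that this label is $+1$, and $G_m(\Sigma')$ for the $m$-th moment of the stopping time.
\end{definition}

We only use rules whose parameters lie in a small fixed neighborhood of $(\alpha,A,B)$. A run of ones of some fixed length stops every such rule, and each bit has conditional probability at least $\varepsilon$. So there is $\rho\in(0,1)$ such that, from any undetermined point and any hidden state,
\begin{equation}\label{eq:tail}
P(\text{no stop within the next $j$ observations})\le C\rho^j .
\end{equation}
In particular, all moments are finite.

\section{The Sample Complexity from Finitely Many Blocks}\label{sec:blocks}

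We first consider rules that are assembled from translates of finitely many pieces.

\begin{definition}
Let $w=w_0w_1\cdots$ be an infinite word over a finite alphabet. A rule is \textbf{tiled by $w$ with margin $D$} if there are lattice points $z_0=(0,0),z_1,\dots$ with times $t_0<t_1<\cdots$ such that:
\begin{itemize}
\item the vector $z_{j+1}-z_j$, and the label of $z_j+z$ for each $z$ with $0\le t(z)\le t_{j+1}-t_j$, depend on $j$ only through $w_j$;
\item every undetermined point of time $t_j$ is $z_j+(0,d)$ with $|d|\le D$.
\end{itemize}
The \textbf{block length} of the letter $a=w_j$ is $\ell_a=t_{j+1}-t_j$.
\end{definition}

\begin{theorem}\label{th:blocks}
(Block Expansion) Fix $w$, $D$, and $r\ge1$. There are series $F_0,\dots,F_r$ over $K$ in two finite lists of variables $U$ and $S$, polynomial in $S$ and convergent for small $U$, with the following property. Every rule $\Sigma'$ tiled by $w$ with margin $D$ determines values of $U$ and $S$ in $K$ for which $G_m(\Sigma')=F_m(U,S)$ for $0\le m\le r$. If all block lengths lie in $[Q,CQ]$, then
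\[
\|U\|=O(\rho^Q),\qquad \|S\|=O(Q^r),\qquad \hgt(U,S)=O(Q).
\]
\end{theorem}

\begin{proof}
A \emph{state} at the start of a block is an offset $|d|\le D$ together with a hidden state. For each letter $a$, let $U_a$ be the matrix of probabilities of crossing the block from one state to another without stopping. Let $y_a$ be the column vector of probabilities of stopping in the block with label $+1$. For $0\le e\le r$, let $y_{a,e}$ be the column vector whose entries are $\sum_{i=1}^{\ell_a} i^eP(\text{stop at step $i$ of the block})$. Rows belonging to points with nonzero labels are set to zero. Let $\tilde\nu$ be the vector $\nu$ placed at offset $0$. Summing over the block in which the rule stops gives
\begin{align*}
G_0(\Sigma')&=\sum_{j\ge0}\tilde\nu\,U_{w_0}\cdots U_{w_{j-1}}\,y_{w_j},\\
G_m(\Sigma')&=\sum_{j\ge0}\sum_{e=0}^m\binom me(\ell_{w_0}+\dots+\ell_{w_{j-1}})^{m-e}\,\tilde\nu\,U_{w_0}\cdots U_{w_{j-1}}\,y_{w_j,e}\qquad(m\ge1).
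\end{align*}
Let $U$ list the entries of the $U_a$. Let $S$ list the $\ell_a$ and the entries of the $y_a$ and $y_{a,e}$. Read with these as variables, the right sides define the $F_m$. Their degree in $S$ is at most $r+1$. The $j$-th term is homogeneous of degree $j$ in $U$, with nonnegative coefficients summing to at most $C^{j+1}$. This gives convergence for small $U$.

The bound on $U$ is~\eqref{eq:tail}, and the bound on $S$ is immediate. Summing over paths expresses each coordinate of $(U,S)$ as a polynomial in the entries of $T_0$ and $T_1$. It has degree $O(Q)$ and nonnegative integer coefficients summing to at most $e^{O(Q)}$. This gives the height bound.
\end{proof}

\begin{corollary}\label{cor:algebraic}
(The Algebraic Cases) If $\alpha$ is rational or $N$ is bounded, then $G_m\in K$ for all $m\ge0$.
\end{corollary}

\begin{proof}
If $N$ is bounded, each $G_m$ is a finite sum of elements of $K$. If $\alpha=h/q$, the points $z_j=j(q,h)$ tile $\Sigma$ with a single letter $a$. By~\eqref{eq:tail}, $U_a$ has spectral radius less than one. Each sum $\sum_jj^eU_a^j$ is then an integer polynomial in $U_a$ times $(I-U_a)^{-e-1}$.
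\end{proof}

\begin{remark}
The case of rational slope is the classical lattice case~\cite{Girshick}. We include it to complete the classification.
\end{remark}

\begin{theorem}\label{th:reach}
(Bounded Sample Complexity and Reachability) Let $\alpha$ be irrational. If $W<1$, or if $W=1$ and a lattice point of positive time lies on the line $\sigma=B$, then $N$ is bounded. In all other cases $N$ is unbounded, and there is $L_0$ such that every undetermined point of time $t\ge0$ is joined to every undetermined point of time $t+L_0$ by a path of undetermined points.
\end{theorem}

\begin{proof}
In the first two cases there is a positive time with no undetermined point. For $W<1$ this follows from the density of $\alpha t$ modulo one.

In the other cases, start at an undetermined point and follow the path that takes a one whenever this keeps $\sigma<B$, and a zero otherwise. A zero leads to $\sigma\ge B-1\ge-A$, and $\sigma=-A$ is excluded by hypothesis. So this path never stops, and $P(N>t)\ge\varepsilon^t$. Within $\lceil W/(1-\alpha)\rceil$ steps the path enters $B-1\le\sigma<B$, where it stays. From then on it occupies the highest undetermined point. Symmetrically, the path that prefers zeros occupies the lowest undetermined point after $\lceil W/\alpha\rceil$ steps. By induction on time, the reachable undetermined points of a given time have consecutive heights. So eventually all of them are reachable.
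\end{proof}

\section{Nearby Rules with a Common Description}\label{sec:shadow}

From here on, \emph{$\alpha$ is irrational and $N$ is unbounded}. Thus $W\ge1$, and $\alpha$ is not a quadratic irrational.

Viewed at larger and larger scales, $\Sigma$ shows patterns of blocks that converge along a subsequence. We construct rules that follow the limiting pattern exactly.

\begin{theorem}\label{th:shadow}
(Nearby Rules Tiled by One Word) There are a word $w$, a margin $D$, integers $Q_n\to\infty$, and rules $\Sigma_n$ such that:
\begin{enumerate}
\item the parameters $(\alpha_n,A_n,B_n)$ of $\Sigma_n$ tend to $(\alpha,A,B)$, and its switching time is at most $Q_n$;
\item $\Sigma_n$ is tiled by $w$ with margin $D$ and block lengths in $[Q_n,CQ_n]$;
\item the first time $k_n\ge0$ at which $\Sigma_n$ and $\Sigma$ label some point differently is finite, and $k_n/Q_n\to\infty$.
\end{enumerate}
\end{theorem}

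\begin{proof}
Write $\alpha=[0;a_1,a_2,\dots]$, with convergents $h_n/q_n$. We let $n$ run through a suitable infinite set of indices and take $D=\lceil W\rceil+2$. In both cases below $\alpha_n\ne\alpha$, which makes $k_n$ finite.

\emph{Case 1: the partial quotients are unbounded.} Choose indices along which $g=\lfloor(q_{n+1}/q_n)^{1/3}\rfloor$ tends to infinity. Put $\alpha_n=h_n/q_n$ and $\eta=\alpha-\alpha_n$, so that $|\eta|<1/(q_nq_{n+1})$. The label of $(t,h)$ under $\Sigma$ is found by comparing the integer $q_nh-h_nt$ with
\[
\lceil q_n(B+\eta t)\rceil\qquad\text{and}\qquad\lfloor q_n(-A+\eta t)\rfloor .
\]
Each of these changes at most once on $0\le t\le q_{n+1}$. So both are constant on one of the three windows $[g^iq_n,g^{i+1}q_n]$, $i=0,1,2$. Call that window $[Q_n,gQ_n]$.

Let $\Sigma_n$ switch at time $Q_n$ to the strip with slope $\alpha_n$ and interval $(-A+\eta Q_n,B+\eta Q_n)$. The parameters converge because $|\eta Q_n|\le1/q_n$. The choice of window gives $k_n>gQ_n$. The lattice points $z_j=j(Q_n,\alpha_nQ_n)$ tile $\Sigma_n$ by $w=0111\cdots$.

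\emph{Case 2: the partial quotients are bounded.} Take $n$ odd, so that $h_nq_{n+1}-h_{n+1}q_n=1$. Put $Q_n=q_n$ and note that $q_{n+1}\le Cq_n$. The linear map
\[
E_nv=v_1(q_n,h_n)+v_2(q_{n+1},h_{n+1})
\]
is an automorphism of $\Z^2$. For $x\in[0,1]$ and $(t,h)=E_nv$, a direct calculation gives
\begin{equation}\label{eq:coords}
h-\frac{h_{n+1}+xh_n}{q_{n+1}+xq_n}\,t=\frac{v_1-xv_2}{q_{n+1}+xq_n}.
\end{equation}
The slope on the left equals $\alpha$ when $x=\omega_n:=[0;a_{n+2},a_{n+3},\dots]$. We also have
\begin{equation}\label{eq:box}
|v_1-xv_2|\le\tau\quad\text{and}\quad|t(E_nv)|\le\tau q_n\qquad\Longrightarrow\qquad\|v\|\le3\tau,
\end{equation}
because subtracting the two expressions gives $|v_2|(x+q_{n+1}/q_n)\le2\tau$.

Choose lattice points $b_n^+$ and $b_n^-$ such that $(0,B)-b_n^+$ and $(0,-A)-b_n^-$ lie in $E_n[0,1)^2$. Then $|t(b_n^\pm)|\le2q_{n+1}$. By~\eqref{eq:coords}, there are $\beta_n^\pm\in[-1,1]$ with
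\[
B=\sigma(b_n^+)+\frac{\beta_n^+}{q_{n+1}+\omega_nq_n},\qquad
-A=\sigma(b_n^-)+\frac{\beta_n^-}{q_{n+1}+\omega_nq_n}.
\]
Under $\Sigma$, therefore,
\begin{equation}\label{eq:labels}
\begin{aligned}
b_n^++E_nv\text{ has label }+1&\iff v_1-\omega_nv_2\ge\beta_n^+,\\
b_n^-+E_nv\text{ has label }-1&\iff v_1-\omega_nv_2\le\beta_n^-.
\end{aligned}
\end{equation}

\emph{The limiting pattern.} Pass to a subsequence along which $\omega_n\to\omega$ and $\beta_n^\pm\to\beta^\pm$. By a diagonal argument, arrange also that for each $v\in\Z^2$ each inequality in~\eqref{eq:labels} is eventually true or eventually false. Let $V^+$ and $V^-$ be the sets of $v$ for which they are eventually true. The limit $\omega$ is irrational, since infinite continued fractions with a given bound on their partial quotients form a closed set. The $\omega_n$ are distinct because $\alpha$ is not quadratic, so we may assume $\omega_n\ne\omega$.

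Put $\Lambda(v)=v_1-\omega v_2$. The set $V^+$ lies between $\{\Lambda>\beta^+\}$ and $\{\Lambda\ge\beta^+\}$. These differ by at most one lattice point, so $V^+$ equals one of them. Likewise, $V^-$ is $\{\Lambda<\beta^-\}$ or $\{\Lambda\le\beta^-\}$. Define
\[
\alpha_n=\frac{h_{n+1}+\omega h_n}{q_{n+1}+\omega q_n},\qquad
B_n=\sigma_n(b_n^+)+\frac{\beta^+}{q_{n+1}+\omega q_n},\qquad
-A_n=\sigma_n(b_n^-)+\frac{\beta^-}{q_{n+1}+\omega q_n},
\]
where $\sigma_n(t,h)=h-\alpha_nt$. Let $\Sigma_n$ use the strip with these parameters from time $0$. By~\eqref{eq:coords}, we can include or exclude its endpoints so that
\begin{equation}\label{eq:newlabels}
b_n^\pm+E_nv\text{ has label }\pm1\text{ under }\Sigma_n\iff v\in V^\pm .
\end{equation}
We have $0<|\alpha_n-\alpha|\le1/(q_nq_{n+1})$, and hence $|A_n-A|+|B_n-B|=O(1/q_n)$. This proves 1).

\emph{Agreement.} Fix $\tau$. Suppose that $z=b_n^++E_nv$ has $0\le t(z)\le\tau q_n$ and is labeled $+1$ by exactly one of $\Sigma$ and $\Sigma_n$. Then $z$ lies between the two upper lines, so $|\sigma(z)-B|=O_\tau(1/q_n)$. By~\eqref{eq:coords}, $|v_1-\omega_nv_2|=O_\tau(1)$. By~\eqref{eq:box}, $v$ lies in a finite set independent of $n$. On that set~\eqref{eq:labels} and~\eqref{eq:newlabels} agree for large $n$, so no such $z$ exists. The label $-1$ is treated in the same way. Thus $k_n>\tau q_n$ for large $n$, which proves 3).

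\emph{Tiling.} Put $v^0=0$. Obtain $v^{j+1}$ from $v^j$ by adding $(1,0)$ if $\Lambda(v^j)\le0$, and $(0,1)$ otherwise. Then $|\Lambda(v^j)|\le1$. The points $z_j=E_nv^j$ have time increments $q_n$ or $q_{n+1}$. They satisfy $|\sigma_n(z_j)|\le1$, which gives the margin.

Let $z=b_n^\pm+E_nv$ have $0\le t(z)\le q_{n+1}$. By~\eqref{eq:newlabels}, the point $z_j+z$ has label $\pm1$ exactly when $v^j+v\in V^\pm$. If $|\Lambda(v)|>2$, this condition does not depend on $j$. Otherwise~\eqref{eq:box} places $v$ in a finite set $\mathcal V$ independent of $n$. Let the letter $w_j$ record the step $v^{j+1}-v^j$ and the two sets $\{v\in\mathcal V:v^j+v\in V^\pm\}$. This word has a finite alphabet, does not depend on $n$, and tiles every $\Sigma_n$. This proves 2).
\end{proof}

Fix these rules for the rest of the paper, and let $N_n$ be the stopping time of $\Sigma_n$. Write
\[
k=k_n,\qquad\pi=P(N\ge k)>0,\qquad\Delta_m=G_m(\Sigma_n)-G_m,\qquad
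\mu_n(j)=\frac{P(N_n=k+j)-P(N=k+j)}{\pi}.
\]
The events $\{N\ge k\}$ and $\{N_n\ge k\}$ coincide, and outside them the two rules act identically. So $\sum_{j\ge0}\mu_n(j)=0$, and~\eqref{eq:tail} gives $\pi\le C\rho^k$ and $|\mu_n(j)|\le C\rho^j$. Since $(k+j)^m-k^m\le k^{m-1}(1+j)^m$, we obtain
\begin{equation}\label{eq:upper}
|\Delta_0|\le\pi,\qquad
\Delta_m=\pi\sum_{j\ge0}\mu_n(j)(k+j)^m=O(k^{m-1}\pi)\quad(m\ge1).
\end{equation}

\section{Algebraic Relations Persist}\label{sec:persist}

By~\eqref{eq:upper}, a relation among the $G_m$ holds for $\Sigma_n$ up to a very small error. The next theorem shows that an error this small must be zero. Its proof is an auxiliary polynomial argument of the kind used in Mahler's method~\cite{Mahler,AF1}.

\begin{theorem}\label{th:gap}
(A Gap Principle for Convergent Power Series) Let $f$ be a power series over $K$ in $s$ variables that converges near the origin. Let $Q_n\to\infty$, and let $x_n\in K^s$ satisfy
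\[
\|x_n\|\le e^{-c_1Q_n},\qquad\hgt(x_n)\le C_1Q_n
\]
for positive constants $c_1$ and $C_1$. If $f(x_n)=O(e^{-\tau Q_n})$ for every $\tau>0$, then $f(x_n)=0$ for all large $n$.
\end{theorem}

\begin{proof}
Let $\mathcal O$ be the ring of convergent power series in $s$ variables with coefficients in $K$. It is local, with residue field $K$ and with maximal ideal $\mathfrak m$ generated by the variables. It is also Noetherian. Indeed, the usual proof of R\"uckert's basis theorem~\cite[Ch.~II]{GR} uses only linear changes of variables and Weierstrass division. The changes of variables can be taken over the infinite field $K$. The analytic quotient and remainder have coefficients in $K$, because by uniqueness they equal those of formal division over $K$.

Suppose that $f(x_n)\ne0$ for infinitely many $n$. Choose a nonprincipal ultrafilter $\mathcal U$ containing this set of indices, and put
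\[
\mathfrak q=\big\{g\in\mathcal O:\{n:g(x_n)=0\}\in\mathcal U\big\}.
\]
Each $g$ is defined at $x_n$ for large $n$, and $\mathfrak q$ is a prime ideal. We have $f\notin\mathfrak q$, while $f\in\mathfrak m$ because $f(x_n)\to0$. Let $\delta\ge1$ be the dimension of the domain $\mathcal O/\mathfrak q$, and fix an integer $\kappa>[K:\Q]C_1/c_1$. For large $M$, the dimension theorem gives
\[
\dim_K\mathcal O/(\mathfrak q+\mathfrak m^M)\ge cM^\delta>C(\kappa M)^{\delta-1}\ge\dim_K\mathcal O/(\mathfrak q+f\mathcal O+\mathfrak m^{\kappa M}).
\]
The first quotient has a basis of monomials of degree less than $M$. These monomials are linearly dependent in the last quotient. Hence there is a polynomial $R$ over $K$ with
\[
\deg R<M,\qquad R\notin\mathfrak q,\qquad R\in\mathfrak q+f\mathcal O+\mathfrak m^{\kappa M}.
\]
For all $n$ in some member of $\mathcal U$, it follows that $R(x_n)\ne0$ and $R(x_n)=O(e^{-c_1\kappa MQ_n})$. Liouville's inequality gives $\log|R(x_n)|\ge-[K:\Q]C_1MQ_n-C_R$. This contradicts the choice of $\kappa$.
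\end{proof}

\begin{theorem}\label{th:persist}
(Persistence of Relations) Let $R\in\Q[Y_0,\dots,Y_r]$ satisfy $R(G_0,\dots,G_r)=0$. Then $R(G_0(\Sigma_n),\dots,G_r(\Sigma_n))=0$ for all large $n$.
\end{theorem}

\begin{proof}
We may assume $r\ge1$. Theorems~\ref{th:blocks} and~\ref{th:shadow} give $G_m(\Sigma_n)=F_m(U^{(n)},S^{(n)})$, with series $F_m$ that do not depend on $n$. Let $d$ bound the degree of $R(F_0,\dots,F_r)$ in $S$. Then
\[
f(U,S',u)=u^dR\big(F_0(U,S'/u),\dots,F_r(U,S'/u)\big)
\]
is a convergent power series over $K$. By Theorem~\ref{th:blocks}, the points $x_n=(U^{(n)},2^{-Q_n}S^{(n)},2^{-Q_n})$ satisfy the size and height conditions of Theorem~\ref{th:gap} for large $n$. By~\eqref{eq:upper},
\[
f(x_n)=2^{-dQ_n}R(G_0+\Delta_0,\dots,G_r+\Delta_r)=O(k^r\rho^k).
\]
Since $k/Q_n\to\infty$, Theorem~\ref{th:gap} gives $f(x_n)=0$ for large $n$.
\end{proof}

\begin{corollary}\label{cor:linear}
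(Dependence Limits Sensitivity) Let $J$ be a finite, possibly empty, set of indices, and let $m\notin J$. If $G_m$ is algebraic over $\Q(G_i:i\in J)$, then
\[
|\Delta_m|\le C\sum_{i\in J}|\Delta_i|+o(\pi).
\]
\end{corollary}

\begin{proof}
Clear denominators in the minimal polynomial of $G_m$. This gives a polynomial $R$ over $\Q$, in the variables indexed by $J\cup\{m\}$, with $R(G)=0$ and $\partial_mR(G)\ne0$. Theorem~\ref{th:persist}, Taylor's formula, and~\eqref{eq:upper} give
\[
0=\partial_mR(G)\Delta_m+\sum_{i\in J}\partial_iR(G)\Delta_i+O(k^C\pi^2)
\]
for large $n$. The last term is $o(\pi)$ because $\pi\le C\rho^k$.
\end{proof}

\section{The Effect of the First Disagreement}\label{sec:first}

To use Corollary~\ref{cor:linear}, we need lower bounds on the $\Delta_m$. The two rules disagree at infinitely many points, and the effects of these points could cancel. We show that the earliest disagreement is isolated, apart from a possible partner on the opposite boundary when the width is resonant.

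\begin{theorem}\label{th:sensitive}
(Sensitivity) For all large $n$:
\begin{enumerate}
\item $|\Delta_0|\ge c\pi$;
\item if $W$ is not resonant, then $|\Delta_m|\ge ck^{m-1}\pi$, where $m\ge1$ is fixed in advance;
\item if $W>1$, then $\max(|\mu_n(0)|,|\mu_n(2)|)\ge c$.
\end{enumerate}
\end{theorem}

\begin{proof}
Call a point a \emph{disagreement} if the two rules label it differently.

\emph{The boundaries are close at time $k$.} After the switching time, the upper line of $\Sigma_n$ is $\sigma=B+g_n(t)$, where $g_n(t)=B_n-B+(\alpha_n-\alpha)t$. We claim that $g_n(k)\to0$. Otherwise $|g_n(k)|\ge2\eta>0$ along a subsequence. Since $\alpha$ is irrational, there is $M$ such that any $M$ consecutive times contain a lattice point with $\sigma\in(B,B+\eta)$ and one with $\sigma\in(B-\eta,B)$. For large $n$, the times in $[k-M,k)$ exceed $Q_n$, and on them $g_n$ has constant sign and modulus greater than $\eta$. One of the two points is then a disagreement before time $k$, which is impossible. The same argument applies to the lower line.

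\emph{Disagreements in a window.} Fix $L\ge2$ and consider the times $k,\dots,k+L$. By the claim, a disagreement in this window has one of two types. An \emph{upper} one has $\sigma=B+o(1)$ and labels $0$ and $+1$. A \emph{lower} one has $\sigma=-A+o(1)$ and labels $0$ and $-1$.

The map $\sigma$ is injective on $\Z^2$, and on $\{|t|\le L\}$ it takes only finitely many values in any bounded interval. So, for large $n$, the window has at most one disagreement of each type. Moreover, if it has an upper one $z$ and a lower one $z'$, then
\begin{equation}\label{eq:pair}
\sigma(z-z')=W,
\end{equation}
and the width is resonant.

In that case $\sigma(z)-B=\sigma(z')+A$. This number is nonzero for large $n$, since the line $\sigma=B$ contains at most one lattice point. According to its sign, $\Sigma$ labels $(z,z')$ by $(+1,0)$ or by $(0,-1)$, and $\Sigma_n$ uses the other pair. Thus, whether there are one or two disagreements, we can name the rules $\Sigma^+$ and $\Sigma^-$ so that every label of $\Sigma^+$ is at least that of $\Sigma^-$ through time $k+L$.

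\emph{Reaching a first disagreement.} Let $z$ be any disagreement of time $k$, and put $\mathcal E_z=\{N\ge k,\ (k,H_k)=z\}$. An upper $z$ is reached by a one from $\sigma=B-1+\alpha+o(1)$. A lower $z$ is reached by a zero from $\sigma=-A+\alpha+o(1)$. These predecessors are undetermined because $W\ge1$. Theorem~\ref{th:reach} gives
\begin{equation}\label{eq:reach}
P(\mathcal E_z)\ge\varepsilon^{L_0+1}P(N>k-1-L_0)\ge c_0\pi,
\end{equation}
where $c_0=\varepsilon^{L_0+1}$ does not depend on $L$.

\emph{Proof of 1).} Put $L_1=\lceil(W+1)/\min(\alpha,1-\alpha)\rceil$ and take $L\ge L_1$. If $\Sigma^-$ stops with $+1$ by time $k+L$, then $\Sigma^+$ also stops with $+1$. Now follow $\mathcal E_z$ by $L_1$ zeros if $z$ is upper, and by $L_1$ ones if $z$ is lower. On this event $\Sigma^+$ stops with $+1$ and $\Sigma^-$ stops with $-1$. By~\eqref{eq:tail} and~\eqref{eq:reach},
\[
G_0(\Sigma^+)-G_0(\Sigma^-)\ge(c_0\varepsilon^{L_1}-C\rho^L)\pi .
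\]
Choose $L$ so that the bracket is positive.

\emph{Proof of 2).} By~\eqref{eq:pair}, $z$ is the only disagreement in the window. Let $N'$ be the stopping time of the rule that stops at $z$, and $N''$ that of the other rule. On $\mathcal E_z$ we have $N'=k$ and $N''\ge k+1$. The inequality $N''<N'$ is possible only when both exceed $k+L$. Therefore
\begin{align*}
E[(N'')^m-(N')^m]&\ge k^{m-1}P(\mathcal E_z)-E\big[(N')^m-k^m;\ N'>k+L\big]\\
&\ge k^{m-1}\pi\Big(c_0-C\sum_{j>L}(1+j)^m\rho^j\Big).
\end{align*}
Again choose $L$ so that the bracket is positive.

\emph{Proof of 3).} Take $L=2$. If $z$ is the only disagreement of time $k$, then $|\mu_n(0)|=P(\mathcal E_z)/\pi\ge c_0$. Otherwise there are an upper $z$ and a lower $z'$, both of time $k$. By~\eqref{eq:pair}, $W$ is an integer, so $W\ge2$.

Only $\Sigma^-$ continues from $z$. It then stops at time $k+2$ exactly when the next bits are $0,1$ and $\alpha<1/2$. Indeed, an initial one stops it at time $k+1$, the bits $0,1$ lead to $\sigma=B+1-2\alpha+o(1)$, and the bits $0,0$ leave it undetermined because $2\alpha<W$. Symmetrically, only $\Sigma^+$ continues from $z'$, and it stops at time $k+2$ exactly when the next bits are $1,0$ and $\alpha>1/2$. Paths that avoid $z$ and $z'$ are treated identically through time $k+2$. Exactly one of the two conditions on $\alpha$ holds, so $|\mu_n(2)|\ge c_0\varepsilon^2$.
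\end{proof}

\section{Transcendence and the Distribution of the Sample Complexity}\label{sec:main}

We can now prove the main results. They hold for any two coins with algebraic biases, any algebraic source, and any real prior and level that meet the stated conditions.

\begin{theorem}\label{th:verdict}
(Transcendence of the Verdict Probability) $G_0$ is transcendental if and only if $\alpha$ is irrational and $N$ is unbounded.
\end{theorem}

\begin{proof}
$(\Longrightarrow)$: This is Corollary~\ref{cor:algebraic}.

$(\Longleftarrow)$: If $G_0$ were algebraic, Corollary~\ref{cor:linear} with $J=\emptyset$ would give $\Delta_0=o(\pi)$. This contradicts part 1) of Theorem~\ref{th:sensitive}.
\end{proof}

\begin{remark}
Taking the source to be $\theta_0$ or $\theta_1$ shows that both error probabilities of Wald's test are transcendental in this case. For an irrational slope, no choice of real thresholds with $W>1$ gives an error probability of exactly $0.05$.
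\end{remark}

\begin{theorem}\label{th:independent}
(Algebraic Independence of the Moments) Let $\alpha$ be irrational, and let $W>1$ be nonresonant. Then $G_1$ is transcendental, and each $G_m$ with $m\ge2$ is transcendental over $\Q(G_0,\dots,G_{m-1})$. In particular,
\[
E[N],\ E[N^2],\ E[N^3],\ \dots
\]
are algebraically independent over $\Q$, and so are $G_0,E[N^2],E[N^3],\dots$.
\end{theorem}

\begin{proof}
$N$ is unbounded by Theorem~\ref{th:reach}. If $G_1$ were algebraic, Corollary~\ref{cor:linear} would give $\Delta_1=o(\pi)$. If $m\ge2$ and $G_m$ were algebraic over $\Q(G_0,\dots,G_{m-1})$, that corollary and~\eqref{eq:upper} would give $\Delta_m=O(k^{m-2}\pi)$. Since $k\to\infty$, either conclusion contradicts part 2) of Theorem~\ref{th:sensitive}.
\end{proof}

For a resonant width, two disagreements might cancel in a given moment. They cannot do so in all the moments at once.

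\begin{theorem}\label{th:infinite}
(Infinitely Many Independent Moments) Let $\alpha$ be irrational and $W>1$. Then $\Q(G_1,G_2,\dots)$ has infinite transcendence degree over $\Q$.
\end{theorem}

\begin{proof}
Otherwise there is $r$ such that every moment is algebraic over $\Q(G_1,\dots,G_r)$. Corollary~\ref{cor:linear} and~\eqref{eq:upper} then give $\Delta_m=O(k^r\pi)$ for each fixed $m\ge1$. Fix $i\ge0$ and put $M=r+i+1$. Expanding $j^i=((k+j)-k)^i$ yields
\[
\sum_{j\ge0}\mu_n(j)\,j^i\Big(1+\frac jk\Big)^M
=\frac1{\pi k^M}\sum_{l=0}^i\binom il(-k)^{i-l}\Delta_{M+l}=O(1/k).
\]
Since $|\mu_n(j)|\le C\rho^j$, a subsequence of the $\mu_n$ converges pointwise to some $\mu$ with the same bound. Dominated convergence gives $\sum_j\mu(j)j^i=0$ for every $i\ge0$. The function $\sum_j\mu(j)x^j$ is analytic for $|x|<1/\rho$ and vanishes to infinite order at $x=1$. Hence $\mu=0$, which contradicts part 3) of Theorem~\ref{th:sensitive}.
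\end{proof}

\begin{remark}
The width $W=1$ is a true exception. Take $\theta_0=1/2$, $\theta_1=4/5$, even prior odds, and $p=2/3$. Then $\alpha=\log(5/2)/\log4$ is irrational and $A=B=1/2$. From each undetermined point, exactly one bit stops the test. If the source is the fair coin, then $P(N=t)=2^{-t}$ for $t\ge1$, and all the moments are integers. The error probability is still transcendental by Theorem~\ref{th:verdict}.
\end{remark}

\begin{corollary}
(The Moment Generating Function) Let $\alpha$ be irrational and $W>1$. Then $\varphi(s)=E[e^{sN}]$ satisfies no nontrivial algebraic differential equation over $\mathbb{C}(s)$.
\end{corollary}

\begin{proof}
By~\eqref{eq:tail}, $\varphi$ is analytic near $0$. Suppose that it satisfies such an equation. Take one of least order, and of least degree in the highest derivative. Its constant coefficients lie in a finitely generated field $K'$. Differentiating it expresses all higher derivatives of $\varphi$ rationally in terms of $s$ and the lower ones. So $K'(s,\varphi,\varphi',\dots)$ has finite transcendence degree $r$ over $\Q$. Any $r+1$ derivatives of $\varphi$ then satisfy a nonzero polynomial over $\Q$. Evaluating at $s=0$ shows that any $r+1$ moments are algebraically dependent, contrary to Theorem~\ref{th:infinite}.
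\end{proof}

Although these quantities have no exact algebraic form, the results make exact comparisons possible.

\begin{corollary}
(Exact Comparisons Halt) Let the coins, prior, level, and source be rational, with $\alpha$ irrational and $W>1$. One can decide whether $G_0$ exceeds a given rational number. If $W$ is not resonant, one can also compute the sign of $R(G_1,\dots,G_r)$ for any nonzero polynomial $R$ over $\Q$.
\end{corollary}

\begin{proof}
Labels are computed by comparing rational odds, and the constants in~\eqref{eq:tail} are computable. So each $G_m$ can be enclosed in rational intervals of arbitrarily small length. By Theorems~\ref{th:verdict} and~\ref{th:independent}, the number whose sign is sought is nonzero. Refining the intervals therefore determines its sign in finitely many steps.
\end{proof}

\section{Conclusion}

We asked whether the sample complexity of identifying one of two coins can be described exactly in algebraic terms. For the verdict probability the answer is complete: it is algebraic only when the slope is rational or the sample complexity is bounded. Outside those cases, and for every nonresonant width, no moment is algebraic over the others. The reliance on approximation in~\cite{PIS} is in this sense necessary already for two rational coins.

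Three questions remain open. We have not excluded a relation between $G_0$ and $G_1$, since a first disagreement moves both by the same order. Theorem~\ref{th:independent} shows that, for a nonresonant width, this is the only possible source of algebraic dependence. For a resonant width $W>1$, we have shown that infinitely many moments are independent, but not which ones. Finally, three or more hypotheses produce several strips with different slopes, and our lower bounds do not rule out cancellation between them.

\appendix[Background and Related Works]

\subsection{Exact Sequential Analysis}

Exact formulas for sequential tests have been sought since the tests were introduced. Besides Girshick~\cite{Girshick}, Jones~\cite{Jones} used matrix summation to obtain exact average sample sizes for group sampling plans. Causey~\cite{Causey} considered the computation of acceptance probabilities and average sample sizes for Bernoulli trials. Albrecher, Asadi, and Ivanovs~\cite{AAI} obtained exact boundaries for phase-type observations. Theorem~\ref{th:blocks} is a transfer matrix computation in this tradition, with the block matrices treated as free variables.

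\subsection{Hecke--Mahler Series}

If $W=1$, $N$ is unbounded, and the source is a coin of bias $\psi$, then
\[
E[N]=\sum_{t\ge0}(1-\psi)^t\Big(\frac{\psi}{1-\psi}\Big)^{\lfloor\alpha t+B\rfloor}.
\]
This is a series of Hecke--Mahler type, and $G_0$ has a similar form. Mahler~\cite{Mahler} proved transcendence for such series at quadratic slopes, and Loxton and van der Poorten~\cite{LvdP} treated all irrational slopes with zero intercept. Bugeaud and Laurent~\cite{BL} and Luca, Ouaknine, and Worrell~\cite{LOW1,LOW2} allowed arbitrary intercepts. We claim no novelty for Theorem~\ref{th:verdict} in this special case. Masser~\cite{Masser} proved algebraic independence of values at quadratic slopes, and Tanaka and Tanuma~\cite{TT} included derivatives. Quadratic slopes never arise from algebraic coins.

Nguyen~\cite{Nguyen} recently unified several transcendence criteria based on the Subspace Theorem. His criterion concerns coefficients of sublinear logarithmic height that nearly repeat. In a wide strip, the path counts grow exponentially and do not repeat. Products of $2\times2$ integer matrices along Sturmian words were treated by Allouche, Davison, Queff\'elec, and Zamboni~\cite{ADQZ}, using quadratic approximations specific to continued fractions.

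\subsection{Origins of the Method}

The division into bounded and unbounded partial quotients, and the passage to a limit along the continued fraction expansion, follow~\cite{LvdP,BL}. The dimension count in Theorem~\ref{th:gap} is close in spirit to Adamczewski and Faverjon's proof of Nishioka's theorem~\cite{AF1}. The same authors~\cite{AF2} prove an alternative of the form ``zero or not too small'' for values of Mahler functions. Corvaja and Zannier~\cite{CZ} study power series along $S$-unit points that approach the origin at a rate comparable to their height. Our block matrices need not have $S$-unit entries.

Mahler's method usually reaches its contradiction from the transcendence of a function. We prove no such statement about the series $F_m$ on the Zariski closure of the block data. We use instead that the slope is not quadratic. This makes the rules $\Sigma_n$ differ from $\Sigma$, and the probabilistic estimates of Section~\ref{sec:first} detect the difference.

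\end{document}
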